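\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\K{\mathcal{K}}
\def\F{\mathcal{F}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\HS{\mathrm{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Kernel Autoencoders Generalize without a Trace Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the reconstruction risk of Kernel Autoencoders (KAEs) on Hilbert-valued data. The known bound, of order $\sqrt{p/n}$ for $n$ observations and codes of dimension $p$, grows with a trace of the decoder's kernel, which is typically infinite in infinite dimension. We prove that the penalized KAE attains the same rate with the operator norm in place of the trace, for every Lipschitz operator-valued kernel, and that this rate is minimax optimal. Uniform convergence can fail in this generality, and so can every unpenalized empirical minimizer. The proof instead chains the ridge decoder through Krylov subspaces shared by all encoders. For the unpenalized minimizer, we reduce the dependence on the trace to a logarithm, and show that its encoder generalizes even when the trace is infinite.
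\end{abstract}

\section{INTRODUCTION}

A representation learnt without labels is useful only if it remains faithful on new data. Kernel Autoencoders (KAEs), introduced by \citet{laforgue}, learn representations of Hilbert-valued and structured data by composing functions from vector-valued Reproducing Kernel Hilbert Spaces (vv-RKHSs). The main theorem of that paper bounds the excess risk of the empirical minimizer $\hat h_n$, with probability at least $1-\delta$, as follows:
\begin{equation}\label{eq:old}
\epsilon(\hat h_n)-\epsilon^*\le C_0\,LMst\sqrt{\frac{Kp}{n}}+24M^2\sqrt{\frac{\log(2/\delta)}{2n}}.
\end{equation}
The notation is recalled below. The constant $L^2$ bounds the \emph{trace} of the increments of the decoder's Operator-Valued Kernel (OVK). For a Gaussian kernel times the identity of $\R^d$, $L$ grows like $\sqrt d$. It is infinite on the infinite dimensional spaces for which KAEs were designed.

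We replace $L$ by the corresponding constant $\ell$ for the \emph{operator norm}. Our main result shows that the penalized KAE keeps the rate $\sqrt{p/n}$, without any logarithmic loss or structural assumption on the decoder's kernel. A lower bound matches it. We also strengthen \eqref{eq:old} for the estimator $\hat h_n$ itself, and show that its decoder, but not its encoder, can overfit when the trace is uncontrolled.

The bound \eqref{eq:old} rests on the chain rule of \citet{maurer14}, who applied it to two-layer kernel machines with scalar outputs. Later bounds for vector outputs keep a dimension or a trace. That of \citet{esser} for kernel autoencoders grows with the square root of the data dimension. \citet{hashimoto} soften this dependence by working in Hilbert $C^*$-modules and constraining Perron--Frobenius operators, but a trace remains. The recent bounds of \citet{ladders} concern scalar outputs and Gaussian constructions. For a \emph{single} layer, trace conditions can be avoided by stability \citep{audiffren,kadri}, or by using the tensor structure of separable kernels \citep{mollenhauer,li}. Stability, however, applies to one fixed encoder, while a KAE selects its encoder from the data by solving a non-convex problem. In a related minimax setting, \citet{zhang} combine stability with a net over the non-convex variable, and obtain a slower rate when the inner problem is not strongly concave. We know of no earlier bound of order $n^{-1/2}$ for KAEs with general kernels of infinite trace.

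Section~\ref{sec:setting} defines the estimators. Section~\ref{sec:theory} states the upper and lower bounds, Section~\ref{sec:algo} draws their consequences for training, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{THE KERNEL AUTOENCODER}\label{sec:setting}

Hilbert spaces are real and separable, and measurability of kernels, suprema and estimators is assumed. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. The letters $c$ and $C$ denote positive universal constants, whose values may change from line to line.

\subsection{Background on vv-RKHSs}

A vv-RKHS is a Hilbert space of Hilbert-valued functions whose evaluation maps $\mathrm{ev}_y:g\mapsto g(y)$ are bounded. Its OVK is $\K(y,y')=\mathrm{ev}_y\mathrm{ev}_{y'}^*$. Conversely, given bounded operators $\Psi(y)$ on a common Hilbert space, the functions $\Psi(\cdot)\theta$ with $\|\theta\|\le1$ form the unit ball of the vv-RKHS with kernel $\Psi(y)\Psi(y')^*$. An OVK is \emph{separable} if it equals $k(y,y')A$ for a scalar kernel $k$ and a positive operator $A$.

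\subsection{The Constrained and Penalized KAEs}

Let $S=(x_1,\dots,x_n)$ be an i.i.d.\ sample from a distribution $P$ on a Hilbert space $\X_0$, under which $\|X\|\le M$ almost surely. Encoders $f:\X_0\to\R^p$ belong to a vv-RKHS $\H_1$ with kernel $\K_1$, and decoders $g:\R^p\to\X_0$ to a vv-RKHS $\H_2$ with kernel $\K_2$. The risk of $h=g\circ f$ is
\[
\epsilon(h)=\epsilon(f,g)=\E\|X-g(f(X))\|^2,
\]
and $\hat\epsilon_n$ is its empirical counterpart. For $s,t>0$, set
\begin{gather*}
\H_{1,s}=\{f:\|f\|_{\H_1}\le s\},\qquad
\mathcal B_t=\{g:\|g\|_{\H_2}\le t\},\\
\H_{2,t}=\{g\in\mathcal B_t:\sup\nolimits_y\|g(y)\|\le M\}.
\end{gather*}
The \emph{constrained KAE} $\hat h_n=\hat g_n\circ\hat f_n$ minimizes $\hat\epsilon_n$ over $\H_{1,s}\times\H_{2,t}$, and $\epsilon^*$ is the infimum of $\epsilon$ on that set. These are the objects in \eqref{eq:old}. We write $\epsilon^*_{\mathcal B}\le\epsilon^*$ for the infimum over $\H_{1,s}\times\mathcal B_t$.

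KAEs are trained with a ridge penalty. For $\mu>0$, define
\begin{equation}\label{eq:ridge}
\hat g_{f,\mu}=\operatorname*{argmin}_{g\in\mathcal B_t}\ \hat\epsilon_n(f,g)+\mu\|g\|_{\H_2}^2 .
\end{equation}
The \emph{penalized KAE} $\tilde h_{n,\mu}$ minimizes the same objective jointly over $\H_{1,s}\times\mathcal B_t$.

\section{THEORETICAL ANALYSIS}\label{sec:theory}

We first treat the penalized KAE, then the constrained one, and finally turn to lower bounds.

\subsection{Generalization Bound}

Define the increment of the decoder's kernel by
\[
\mathcal D(y,y')=\K_2(y,y)-\K_2(y,y')-\K_2(y',y)+\K_2(y',y')
=(\mathrm{ev}_y-\mathrm{ev}_{y'})(\mathrm{ev}_y-\mathrm{ev}_{y'})^*.
\]

\begin{assumption}\label{as:1}
There are $K>0$ and $0<\kappa\le\sqrt{Kp}$ such that $\Tr\K_1(x,x)\le Kp$ and $\|\K_1(x,x)\|\le\kappa^2$ for all $x$.
\end{assumption}

\begin{assumption}\label{as:2}
There is $\ell>0$ such that $\|\mathcal D(y,y')\|\le\ell^2\|y-y'\|^2$ for all $y,y'\in\R^p$.
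\end{assumption}

Assumption~\ref{as:1} is that of \citet{laforgue}, since $\kappa^2=Kp$ is always admissible. If $\|\K_1(x,x)\|\le K$, as for $\K_1=kI_p$ with $k\le K$, it holds with $\kappa^2=K$. Assumption~\ref{as:2} replaces their condition
\begin{equation}\label{eq:trace}
\Tr\mathcal D(y,y')\le L^2\|y-y'\|^2,
\end{equation}
which implies it with some $\ell\le L$.

Let $B\ge M$ satisfy $t^2\|\K_2(y,y)\|\le B^2$ whenever $\|y\|\le s\kappa$. Such a $B$ exists by Assumption~\ref{as:2}. It bounds both inputs and reconstructions, as $M$ does in \eqref{eq:old}, and one can take $B=M$ when $\H_{2,t}=\mathcal B_t$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $R=\ell st\kappa/B$ and
\[
\mu_n=\frac{B^2}{t^2}\min(1,R)\sqrt{\frac{p\log(e+R)}{n}} .
\]
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
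\epsilon(\tilde h_{n,\mu_n})-\epsilon^*_{\mathcal B}\le
C\,\ell Bst\sqrt{\frac{\max(K,\kappa^2)\,p}{n}}+CB^2\sqrt{\frac{\log(2/\delta)}{n}} .
\end{equation}
On the same event, the right-hand side bounds $|\epsilon(f,\hat g_{f,\mu})-\hat\epsilon_n(f,\hat g_{f,\mu})|$ simultaneously for all $f\in\H_{1,s}$ and all $\mu\ge\mu_n$.
\end{theorem}

When $\kappa^2=K$ and $B=M$, this is the bound \eqref{eq:old} with $\ell$ in place of $L$, up to universal constants. For a Gaussian kernel of bandwidth $\sigma$ times the identity of $\R^d$, the best constants are $\ell=1/\sigma$ and $L=\sqrt d/\sigma$.

The proof, in Appendix~\ref{app:main}, starts from a classical fact on accelerated regularization methods \citep[Chapter 6]{engl}: a polynomial of degree $d$ in the empirical covariance operator reproduces the ridge predictions within $O(1/d)$. Since codes lie in $\R^p$, all these covariance operators are close to combinations of $d^{O(p)}$ fixed operators, whatever the encoder. All ridge decoders are thus approximated from one subspace of log-dimension about $pd\log d$. Matrix concentration charges the square root of this log-dimension, and $\sqrt{pd\log d}/d$ is summable over dyadic $d$.

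\subsection{The Constrained KAE}

The next result concerns the estimator and the class of \eqref{eq:old}.

\begin{theorem}\label{thm:erm}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $R=\ell st\kappa/M$. Suppose further that one of the following holds:
\begin{itemize}
\item[(a)] condition \eqref{eq:trace} is met with $r=L^2/\ell^2\ge1$, and $\chi=\min\{r,\log(er(1+R))\}$;
\item[(b)] $\K_2$ is separable, and $\chi=\log(e(1+R))$.
\end{itemize}
Then, with probability at least $1-\delta$,
\[
\epsilon(\hat h_n)-\epsilon^*\le2\sup_{\H_{1,s}\times\H_{2,t}}|\epsilon-\hat\epsilon_n|
\le C\,\ell Mst\sqrt{\frac{Kp+\kappa^2\chi}{n}}+CM^2\sqrt{\frac{\log(2/\delta)}{n}} .
\]
\end{theorem}

In case (a), $\ell^2(Kp+\kappa^2\chi)\le2L^2Kp$, so this implies \eqref{eq:old} up to universal constants for all parameter values. When $\kappa^2=K$, the factor $\sqrt{pr}$ implicit in \eqref{eq:old} drops to at most $\sqrt{p+\log(er(1+R))}$.

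In representation learning, the encoder is often the only part that is kept. It needs neither (a) nor (b), and its guarantee involves neither $B$ nor $\kappa$.

\begin{theorem}\label{thm:encoder}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\Lambda=\ell st\sqrt K$. With probability at least $1-\delta$,
\[
\inf_{g\in\H_{2,t}}\epsilon(\hat f_n,g)-\epsilon^*\le
CM\Big(\Lambda+\sqrt{M\Lambda}\,\log^{1/4}(en)\Big)\sqrt{\frac pn}+CM^2\sqrt{\frac{\log(2/\delta)}{n}} .
\]
From $n$ further observations, one can construct $g\in\H_{2,t}$ such that $\epsilon(\hat f_n,g)-\epsilon^*$ obeys the same bound.
\end{theorem}

The sup-norm constraint in $\H_{2,t}$ destroys the polynomial structure used for Theorem~\ref{thm:main}, so a different argument is needed. It combines the pinning technique of \citet{montanari} and \citet{raghavendra} with the chaining of mutual information of \citet{asadi}. See also \citet{zadik} on Gaussian widths and estimation in Gaussian noise. The two theorems are proved in Appendices~\ref{app:erm} and~\ref{app:encoder}.

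\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\X_0$ be infinite dimensional.
\begin{itemize}
\item[(i)] Let $M,K,\ell,s,t>0$, $R=\ell st\sqrt K/M$ and $n\ge2p\max(R^2,R^{-2})$. There are kernels satisfying Assumptions~\ref{as:1} and~\ref{as:2} with $\kappa^2=K$ and $B=M$, and \eqref{eq:trace} with $L=\ell$, such that every estimator $\hat h$ with values in $\H_{1,s}\times\mathcal B_t$ satisfies
\[
\sup_P\ \big(\E\,\epsilon(\hat h)-\epsilon^*\big)\ge c\,\ell Mst\sqrt{Kp/n}.
\]
\item[(ii)] Let $n\ge1$ and $p\ge2$. There are kernels and a distribution satisfying Assumptions~\ref{as:1} and~\ref{as:2}, with $M=B=K=\kappa=\ell=s=t=1$, such that almost surely every constrained KAE has
\[
\epsilon(\hat h_n)-\epsilon^*\ge\tfrac1{64}(2n)^{-2/(p-1)} .
\]
\end{itemize}
\end{theorem}

By (i), the first term of \eqref{eq:main} is minimax optimal when $\kappa^2=K$ and $B=M$. By (ii), neither $\hat h_n$ nor the uniform deviation obeys \eqref{eq:main} once $p\ge6$. For $p=1+\lceil\log_2(2n)\rceil$, the constrained KAE in (ii) has excess risk at least $1/256$, while the penalized one has excess risk $O(\sqrt{\log(n)/n})$.

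The constructions are in Appendix~\ref{app:lower}. The first uses the random separation and Lipschitz extension device found in \citet{magen}, who credit it to Daniely and Granot. The second adapts the unseen-coordinate example of \citet{shalev}.

\section{CONSEQUENCES FOR THE KAE ALGORITHMS}\label{sec:algo}

The Hilbert space algorithm of \citet{laforgue} alternates gradient steps on the encoder with an exact ridge regression for the decoder. The last statement of Theorem~\ref{thm:main} requires no optimality of the encoder. It therefore controls the generalization gap of all iterates that lie in $\H_{1,s}\times\mathcal B_t$, provided the ridge parameter is at least $\mu_n$. This holds for any initialization and any stopping rule.

The proof of Theorem~\ref{thm:main} uses only the radius of the codes and the Gaussian width of the encoder class. It thus applies to a multi-layer KAE once these two quantities are bounded for the composition of all layers but the last.

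\section{CONCLUSION}\label{sec:conclusion}

A trace condition on the decoder is not needed for KAEs to attain the optimal rate $\sqrt{p/n}$: a Lipschitz condition in operator norm and a ridge penalty suffice. Without the penalty, the trace enters only logarithmically, and only the decoder can overfit. We have not determined whether the factor $\log^{1/4}(en)$ in Theorem~\ref{thm:encoder} is necessary. Our lower bounds use worst-case kernels that depend on $n$, so particular kernels may allow faster rates.

\appendix
\section{TECHNICAL PROOFS}

\subsection{Notation and Tools}

\paragraph{Normalization.}
Divide inputs and reconstructions by $B$, and multiply codes by $\ell t/B$. From Appendix~\ref{app:erm} on, use $M$ in place of $B$. Risks are divided by $B^2$, and $\|X\|\le1$. The decoders in $\mathcal B_t$ become the maps $\Psi(\cdot)\theta$ with $\|\theta\|\le1$, where $\Psi(y)$ is a rescaled evaluation map satisfying
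\[
\|\Psi(y)-\Psi(y')\|\le\|y-y'\| .
\]
Put
\[
R=\ell st\kappa/B,\qquad G=\ell st\sqrt{Kp}/B\ge R,\qquad b=\min(1,R).
\]
The rescaled encoders form a class $\F$ with values in the centered ball $\mathbb B\subset\R^p$ of radius $R$. In $L_2$ of any empirical measure, $\F$ is the image of a unit ball under an operator of Hilbert--Schmidt norm at most $G$, by Assumption~\ref{as:1}. Hence $\mathsf w(\F)\le G$, where $\mathsf w(T)=\E\sup_{v\in T}\langle\gamma,v\rangle$ is the Gaussian width and $\gamma$ is a standard Gaussian vector.

\paragraph{Ghost sample.}
Let $x_1',\dots,x_n'$ be an independent copy of $S$, and $\bar P$ the empirical measure of the $2n$ pooled points. Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs. When $\sigma_i=1$, we put $x_i$ in the \emph{training half} and $x_i'$ in the \emph{test half}, and conversely when $\sigma_i=-1$. The two halves have the same joint law as $S$ and its copy.

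\paragraph{Two known results.}
The majorizing measure theorem \citep[Theorem 2.4.1]{talagrand} provides, for every bounded subset $T$ of a Euclidean space, subsets $T_k\subset T$ with $|T_k|\le2^{2^k}$ and
\begin{equation}\label{eq:mm}
\sup_{v\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,T_k)\le C\,\mathsf w(T).
\end{equation}
We also need a standard intrinsic-dimension form of matrix concentration; compare \citet{minsker}.

\begin{lemma}\label{lem:matrix}
Let $A_1,\dots,A_n$ be operators between two Hilbert spaces such that $\|\sum A_i^*A_i\|\le\varsigma^2$, $\|\sum A_iA_i^*\|\le\varsigma^2$ and $\sum\|A_i\|_\HS^2\le N\varsigma^2$, where $N\ge1$. For $u\ge0$, with probability at least $1-e^{-u}$,
\[
\Big\|\sum\sigma_iA_i\Big\|\le C\varsigma\sqrt{\log(eN)+u}.
\]
In particular, $\E\|\sum\sigma_iA_i\|\le C\varsigma\sqrt{\log(eN)}$. The third hypothesis follows from the first if the domain has dimension at most $N$.
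\end{lemma}

\begin{proof}
For $m\ge2$, the noncommutative Khintchine inequality \citep{lust,buchholz} states that, in the Schatten norm of order $m$,
\[
\Big(\E\big\|\textstyle\sum\sigma_iA_i\big\|_m^m\Big)^{1/m}
\le C\sqrt m\,\max\Big\{\big\|(\sum A_i^*A_i)^{1/2}\big\|_m,\ \big\|(\sum A_iA_i^*)^{1/2}\big\|_m\Big\}.
\]
Both norms on the right are at most $(\varsigma^{m-2}N\varsigma^2)^{1/m}=\varsigma N^{1/m}$. Take $m=2+\log N+u$ and apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Here $\|\Psi(y)\|\le1$ and $\|\Psi(y)-\Psi(y')\|\le2b$ on $\mathbb B$, and all losses lie in $[0,4]$. The map $Q(y)=\Psi(y)^*\Psi(y)$ is $2$-Lipschitz on $\mathbb B$. Set
\[
q=p\log(e+R),\qquad\lambda=b\sqrt{q/n},\qquad
\varepsilon_n=\frac{G}{\sqrt n}+\lambda+\sqrt{\frac{\log(2/\delta)}n}.
\]
Since $\lambda\le2R\sqrt{p/n}$, it suffices to prove both claims with the bound $C\varepsilon_n$. We may assume that $\lambda\le1$.

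\subsubsection{Symmetrization}

Let $\hat C_f$ and $\hat c_f$ be the averages of $Q(f(x))$ and $\Psi(f(x))^*x$ over the training points. Call $(f,\theta)$ a \emph{ridge pair} if $f\in\F$, $\|\theta\|\le1$ and
\[
(\hat C_f+\nu I)\theta=\hat c_f\quad\text{for some }\nu\ge\lambda .
\]
Every solution of \eqref{eq:ridge} with $\mu\ge\mu_n$ gives a ridge pair. Indeed, the normalized penalty is $\mu t^2/B^2\ge\lambda$, and the Lagrange multiplier of the ball constraint adds to it.

Suppose that some ridge pair of $S$ has $|\epsilon-\hat\epsilon_n|>u+\sqrt{8/n}$. By Chebyshev's inequality, its empirical risks on $S$ and on the ghost sample then differ by more than $u$ with conditional probability at least $1/2$. The uniform claim of the theorem therefore holds with probability $1-\delta/2$ if we prove the following. \emph{For every fixed pooled sample, with probability at least $1-\delta/4$ over $\sigma$, the test and training risks of all ridge pairs of the training half differ by at most $C\varepsilon_n$.}

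Fix the pooled sample. The test risk minus the training risk equals
\begin{equation}\label{eq:gap}
\frac1n\sum_i\sigma_i(\|x_i'\|^2-\|x_i\|^2)-2\langle w_f,\theta\rangle+\langle\theta,W_f\theta\rangle,
\end{equation}
where
\[
w_f=\frac1n\sum_i\sigma_i\big[\Psi(f(x_i'))^*x_i'-\Psi(f(x_i))^*x_i\big],\qquad
W_f=\frac1n\sum_i\sigma_i\big[Q(f(x_i'))-Q(f(x_i))\big].
\]
Distances between encoders are taken in $L_2(\bar P)$. Let $\bar C_f$ be the $\bar P$-average of $Q(f(x))$, and $\|v\|_f^2=\langle v,\bar C_fv\rangle$. Then
\begin{equation}\label{eq:basic}
\|W_f\|\le1,\qquad\bar C_f=\hat C_f+\tfrac12W_f,\qquad
\|v\|_{f'}\le\|v\|_f+\|f-f'\|\,\|v\| .
\end{equation}

\subsubsection{Krylov Approximation}

\begin{lemma}\label{lem:krylov}
For each integer $d\ge1$ there is a subspace $V^d$, depending on the pooled sample but not on $\sigma$, with $V^1=\{0\}$ and $\log(1+\dim V^d)\le Cqd\log(ed)$, that has the following property. For every $\sigma$ and every ridge pair $(f,\theta)$ of the training half, some $\theta^d\in V^d$ satisfies
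\[
\|\theta^d\|\le2,\qquad\|\hat C_f^{1/2}(\theta-\theta^d)\|\le\frac2d,\qquad
\|\theta-\theta^d\|\le\frac{2}{\lambda d^2}+\frac1d .
\]
\end{lemma}

\begin{proof}
For $d=1$ take $\theta^1=0$. Let $d\ge2$.

\emph{The polynomial.} Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. Define
\[
F(z)=\frac{1-T_d(1-2z)}{2d^2z},\qquad H(z)=\frac{1-F(z)}z .
\]
Since $F(\sin^2\phi)=\sin^2(d\phi)/(d\sin\phi)^2$, we have $F(0)=1$ and $0\le F(z)\le\min\{1,1/(d^2z)\}$ on $[0,1]$. Thus $H$ is a polynomial of degree $d-2$. Markov's inequality for polynomials gives $|H|\le\sup|F'|\le2d^2$ on $[0,1]$.

For self-adjoint contractions $Y,Y'$, the Chebyshev recurrence yields
\[
T_j(Y)-T_j(Y')=U_{j-1}(Y)(Y-Y')+2\sum_{i=1}^{j-1}U_{j-1-i}(Y)(Y-Y')T_i(Y').
\]
As $\|U_i(Y)\|\le i+1$, the norm of this difference is at most $j^2\|Y-Y'\|$. The coefficients of $H$ in the basis $T_j(1-2z)$ are at most $4d^2$ in absolute value. Consequently,
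\begin{equation}\label{eq:oplip}
\|H(A)-H(\tilde A)\|\le8d^5\|A-\tilde A\|\qquad\text{whenever }0\preceq A,\tilde A\preceq I .
\end{equation}
Take $A=(\hat C_f+\nu I)/(1+\nu)$. Its spectrum lies in $[\lambda/2,1]$, and $\hat C_f\preceq A$. The vector $\theta^\circ=H(A)\hat c_f/(1+\nu)$ equals $\theta-F(A)\theta$. Using $zF(z)^2\le d^{-2}$, we get
\begin{equation}\label{eq:circ}
\|\theta^\circ\|\le1,\qquad\|\hat C_f^{1/2}(\theta-\theta^\circ)\|\le\frac1d,\qquad
\|\theta-\theta^\circ\|\le\frac2{\lambda d^2}.
\end{equation}

\emph{The subspace.} Let $\eta=1/(20d^6)$, and let $\mathcal N\subset\mathbb B$ be an $\eta$-net with $|\mathcal N|\le(1+2R/\eta)^p$. Set $N_0=\lceil2|\mathcal N|/\eta^2\rceil$. Let $\Pi$ project onto the $N_0$ leading eigenvectors of $\bar P[x\otimes x]$, or onto $\X_0$ if its dimension is smaller. Let $V^d$ be spanned by the vectors
\[
Q(z_1)\cdots Q(z_j)\Psi(z_0)^*v,\qquad0\le j\le d-2,\quad z_0,\dots,z_j\in\mathcal N,\quad v\in\operatorname{ran}\Pi .
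\]
Its dimension is at most $dN_0|\mathcal N|^d$, which gives the stated bound.

\emph{Rounding.} For each training point $x$, let $z(x)\in\mathcal N$ be nearest to $f(x)$. Let $\tilde C$ and $\tilde c$ be the training averages of $Q(z(x))$ and $\Psi(z(x))^*\Pi x$. Then $\|\hat C_f-\tilde C\|\le2\eta$.

The operator $\bar P[x\otimes x]$ has trace at most $1$. So for every unit $v\perp\operatorname{ran}\Pi$, the training average of $\langle x,v\rangle^2$ is at most $2/N_0$. If $n_z$ training points are rounded to $z$, the Cauchy--Schwarz inequality gives
\[
\|\hat c_f-\tilde c\|\le\eta+\sum_{z\in\mathcal N}\Big\|\frac1n\sum_{x:z(x)=z}(I-\Pi)x\Big\|
\le\eta+\sum_{z\in\mathcal N}\sqrt{\frac{2n_z}{nN_0}}\le2\eta .
\]
Put $\tilde A=(\tilde C+\nu I)/(1+\nu)$ and $\theta^d=H(\tilde A)\tilde c/(1+\nu)\in V^d$. By \eqref{eq:oplip} and $\|\hat c_f\|\le1$, we have $\|\theta^d-\theta^\circ\|\le16d^5\eta+4d^2\eta\le1/d$. Combine this with \eqref{eq:circ}.
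\end{proof}

\subsubsection{Deviation Inequalities}

For $k\ge0$, set
\[
\alpha_k=\sqrt{2^k/n},\qquad d_k=\big\lceil(2^k/q)^{3/4}\big\rceil,\qquad V_k=V^{d_0}+\dots+V^{d_k}.
\]
If $2^k\le q$, then $V_k=\{0\}$. Otherwise $qd_k\log(ed_k)\le Cqd_k^{4/3}\le C2^k$. Hence
\begin{equation}\label{eq:levels}
\log(1+\dim V_k)\le C2^k,\qquad d_k\le2^k,\qquad\sum_{k\ge0}2^{k/2}/d_k\le C\sqrt q .
\end{equation}
Let $\F_k\subset\F$ be the sets given by \eqref{eq:mm}, and let $k_0$ be the least integer with $2^{k_0}\ge\log(8/\delta)$.

\begin{lemma}\label{lem:event}
With probability at least $1-\delta/4$, the first term of \eqref{eq:gap} is at most $C\alpha_{k_0}$ in absolute value, and the following holds. For all $k\ge k_0$, $f,f'\in\F_k\cup\F_{k+1}$, $\tau\in\{1,\frac12,\dots,2^{-k}\}$, $v\in V_{k+1}$, and all $v'$ in the whole parameter space,
\begin{gather}
\|w_f\|\le C\alpha_k,\qquad\|W_fv\|\le C\alpha_k\|v\|,\label{eq:a}\\
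\|w_f-w_{f'}\|\le C\alpha_k\|f-f'\|,\qquad\|(W_f-W_{f'})v\|\le C\alpha_k\|f-f'\|\,\|v\|,\label{eq:b}\\
|\langle v,W_fv'\rangle|\le C\alpha_k\frac b\tau\big(\|v\|_f+\tau\|v\|\big)\big(\|v'\|_f+\tau\|v'\|\big).\label{eq:c}
\end{gather}
\end{lemma}

\begin{proof}
Fix $k,f,f',\tau$. Inequalities \eqref{eq:a} and \eqref{eq:b} follow from Lemma~\ref{lem:matrix} with $u=C2^k$. The summands are vectors ($N=1$) or operators restricted to $V_{k+1}$ ($N=1+\dim V_{k+1}$). We take for $\varsigma^2$ the sum of their squared norms, which is at most $C/n$ in \eqref{eq:a} and $C\|f-f'\|^2/n$ in \eqref{eq:b}.

For \eqref{eq:c}, put $\beta=b/\tau$, $\Sigma=\bar C_f+\tau^2I$ and $A_i^\pm=\big(\Psi(f(x_i'))\pm\Psi(f(x_i))\big)\Sigma^{-1/2}$. Then
\[
\Sigma^{-1/2}W_f\Sigma^{-1/2}=\frac1n\sum_i\sigma_iD_i,\qquad
D_i=\tfrac12\big((A_i^-)^*A_i^++(A_i^+)^*A_i^-\big).
\]
We have $\|A_i^-\|\le2\beta$. For any $z$, some pooled point $x$ satisfies $\|\Psi(f(x))z\|\le\|z\|_f$. Hence $\|\Psi(y)z\|\le\|z\|_f+2b\|z\|$ on $\mathbb B$, and $\|A_i^+\|\le2(1+2\beta)$. For unit $z$, the parallelogram identity gives
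\[
\frac1n\sum_i\big(\|A_i^+z\|^2+\|A_i^-z\|^2\big)=4\|\Sigma^{-1/2}z\|_f^2\le4 .
\]
It follows that
\[
\Big(\frac1n\sum_i\|D_iz\|^2\Big)^{1/2}\le2\beta+2(1+2\beta)\min(1,\beta)\le8\beta .
\]
Let $\Pi'$ project onto $\Sigma^{1/2}V_{k+1}$. Both $\sum\Pi'D_i^2\Pi'$ and $\sum D_i\Pi'D_i$ have norm at most $64n\beta^2$. Lemma~\ref{lem:matrix}, applied to $D_i\Pi'/n$ with $\varsigma=8\beta/\sqrt n$, gives $|\langle v,W_fv'\rangle|\le C\alpha_k\beta\|\Sigma^{1/2}v\|\,\|\Sigma^{1/2}v'\|$. This implies \eqref{eq:c}.

There are at most $\exp(C2^k)$ choices of $(f,f',\tau)$. With a large enough constant in $u$, level $k$ therefore fails with probability at most $e^{-2^k}$. At level $k_0$ we include Hoeffding's inequality for the first term of \eqref{eq:gap}. Finally, $\sum_{k\ge k_0}e^{-2^k}\le2e^{-2^{k_0}}\le\delta/4$.
\end{proof}

\subsubsection{Final Argument}

Work on the event of Lemma~\ref{lem:event}, and fix a ridge pair $(f,\theta)$. Let $f_k\in\F_k$ be nearest to $f$, and $e_k=\|f-f_k\|$, so that $\sum_k\alpha_ke_k\le CG/\sqrt n$. Telescoping with \eqref{eq:a} and \eqref{eq:b} gives $\|w_f\|\le C\varepsilon_n$. It remains to bound $\langle\theta,W_f\theta\rangle$.

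Let $\theta_k=\theta^{d_k}$, and let $m$ be the least integer such that $m\ge k_0$ and $2^m\ge q/\lambda$. Then $d_m\ge\lambda^{-3/4}$, so $\|\theta-\theta_m\|\le3\sqrt\lambda$. For $k_0\le j\le m$, define
\[
\Omega_j=\langle\theta_j,W_f(2\theta-\theta_j)\rangle
=\langle\theta,W_f\theta\rangle-\langle\theta-\theta_j,W_f(\theta-\theta_j)\rangle,
\qquad\Omega=\max_j|\Omega_j| .
\]
The case $j=m$ and $\|W_f\|\le1$ give
\begin{equation}\label{eq:omega}
|\langle\theta,W_f\theta\rangle|\le\Omega+9\lambda .
\end{equation}
Therefore $|\langle\theta-\theta_j,W_f(\theta-\theta_j)\rangle|\le2\Omega+9\lambda$. By \eqref{eq:basic}, this transfers Lemma~\ref{lem:krylov} from the training half to the pooled sample:
\begin{equation}\label{eq:transfer}
\|\theta-\theta_j\|_f^2\le4/d_j^2+\Omega+5\lambda,\qquad k_0\le j\le m .
\end{equation}

We now bound $\Omega$ in terms of itself. Fix $j$. For $k\ge k_0$, put $\vartheta_k=\theta_{\min(k,j)}\in V_k$ and $u_k=\langle\vartheta_k,W_{f_k}(2\theta-\vartheta_k)\rangle$. Then $u_k\to\Omega_j$, $|u_{k_0}|\le C\alpha_{k_0}$ by \eqref{eq:a}, and
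\begin{align*}
u_{k+1}-u_k={}&\langle\vartheta_{k+1},(W_{f_{k+1}}-W_{f_k})(2\theta-\vartheta_{k+1})\rangle\\
&+\langle\vartheta_{k+1}-\vartheta_k,W_{f_k}(2\theta-\vartheta_k-\vartheta_{k+1})\rangle .
\end{align*}
By \eqref{eq:b}, the first term is at most $C\alpha_k(e_k+e_{k+1})$ in absolute value.

The second term vanishes unless $k<j$. In that case its two vectors are the difference and the sum of $\theta-\theta_k$ and $\theta-\theta_{k+1}$, and have norm at most $6$. By \eqref{eq:basic} and \eqref{eq:transfer}, their seminorms $\|\cdot\|_{f_k}$ are at most $C\min(1,\tau_k)$, where
\[
\tau_k=e_k+1/d_k+\sqrt{\Omega+\lambda}\ \ge\ 2^{-k}.
\]
Apply \eqref{eq:c} with the least $\tau\in\{1,\dots,2^{-k}\}$ such that $\tau\ge\min(1,\tau_k)$. As $\tau\le2\tau_k$, the second term is at most $C\alpha_kb\tau_k$ in absolute value.

We sum over $k$. By \eqref{eq:levels}, $b\sum_k\alpha_k/d_k\le C\lambda$. Either $m=k_0$ or $2^m\le2q/\lambda$, so $b\sum_{k_0\le k<m}\alpha_k\le C\sqrt{b^2q/(\lambda n)}=C\sqrt\lambda$. Taking the maximum over $j$ yields
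\[
\Omega\le C\varepsilon_n+C\sqrt{\lambda(\Omega+\lambda)} ,
\]
and hence $\Omega\le C\varepsilon_n$. With \eqref{eq:gap} and \eqref{eq:omega}, this proves the uniform claim.

For the excess risk, fix $h^*$ in the class with $\epsilon(h^*)\le\epsilon^*_{\mathcal B}+n^{-1/2}$. By Hoeffding's inequality, $\hat\epsilon_n(h^*)\le\epsilon^*_{\mathcal B}+C\varepsilon_n$ with probability at least $1-\delta/2$. The penalized KAE is a ridge pair, and $\hat\epsilon_n(\tilde h_{n,\mu_n})\le\hat\epsilon_n(h^*)+\lambda$. This gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem~\ref{thm:erm}}\label{app:erm}

We now normalize by $M$. The class $\H_{2,t}$ corresponds to the closed convex set
\[
\Theta=\{\theta:\|\theta\|\le1,\ \sup\nolimits_y\|\Psi(y)\theta\|\le1\}.
\]
Let $E(y)=\Psi(y)-\Psi(0)$, so that $\|E(y)\|\le R$ on $\mathbb B$.

\subsubsection{A Chain Rule}

The following lemma is a variant of the chain rule of \citet{maurer14}.

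\begin{lemma}\label{lem:chain}
Let $T$ be a bounded subset of a Euclidean space, and $Z(v,\theta)=n^{-1/2}\sum_i\sigma_iz_i(v,\theta)$ for real functions $z_i$ on $T\times\Theta$. Let $\rho\ge1$ and $\beta>0$. Suppose that for all $v,v'\in T$,
\begin{align*}
\max_i\sup_\theta|z_i(v,\theta)|&\le\beta,&
\frac1n\sum_i\sup_\theta|z_i(v,\theta)-z_i(v',\theta)|^2&\le\|v-v'\|^2,\\
\E\sup_\theta|Z(v,\theta)|&\le\rho\beta,&
\E\sup_\theta|Z(v,\theta)-Z(v',\theta)|&\le\rho\|v-v'\| .
\end{align*}
Then $\E\sup_{v,\theta}|Z(v,\theta)|\le C(\mathsf w(T)+\rho\beta)$.
\end{lemma}

\begin{proof}
By McDiarmid's inequality, the two suprema in the second line exceed $(\rho+C\sqrt u)\beta$ and $(\rho+C\sqrt u)\|v-v'\|$, respectively, with probability at most $e^{-u}$ each. Take the sets $T_k$ of \eqref{eq:mm}, and the least $k_1\ge0$ with $2^{k_1/2}\ge\mathsf w(T)/\beta$. Use a union bound over $T_{k_1}$ and over the sets $T_k\times T_{k+1}$, and telescope along nearest points. With probability at least $1-e^{-u}$, for all $v,\theta$,
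\[
|Z(v,\theta)|\le C(\rho+\sqrt u+2^{k_1/2})\beta+C\sum_{k\ge k_1}(\rho+\sqrt u+2^{k/2})\operatorname{dist}(v,T_k).
\]
Since $\sum_{k\ge k_1}\operatorname{dist}(v,T_k)\le C2^{-k_1/2}\mathsf w(T)\le C\beta$, this is at most $C(\mathsf w(T)+(\rho+\sqrt u)\beta)$. Integrate over $u$.
\end{proof}

\subsubsection{Final Argument}

Fix $S$, and let $T=\F$ with the empirical $L_2$ distance. Write $y_i=f(x_i)$, $y_i'=f'(x_i)$ and
\begin{align*}
z_i(f,\theta)&=\|x_i-\Psi(y_i)\theta\|^2-\|x_i-\Psi(0)\theta\|^2\\
&=-2\langle E(y_i)^*x_i,\theta\rangle+2\langle\Psi(0)\theta,E(y_i)\theta\rangle+\|E(y_i)\theta\|^2 .
\end{align*}
Then $|z_i|\le8b$ and $|z_i(f,\theta)-z_i(f',\theta)|\le4\|y_i-y_i'\|$. Consider case (a), where $\|E(y)-E(y')\|_\HS\le\sqrt r\|y-y'\|$ and $\log(er)\le\chi$.

\paragraph{Bounding the increments.}
The three terms of $z_i(f,\theta)-z_i(f',\theta)$ involve the vector $(E(y_i)-E(y_i'))^*x_i$ and the operators $E(y_i)-E(y_i')$ and $E(y_i)^*E(y_i)-E(y_i')^*E(y_i')$, paired with vectors of norm at most $1$. Each has norm at most $2(1+R)\|y_i-y_i'\|$, and Hilbert--Schmidt norm at most $\sqrt r$ times this bound. Lemma~\ref{lem:matrix} with $N=r$ gives
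\[
\E\sup_\theta|Z(f,\theta)-Z(f',\theta)|\le C(1+R)\sqrt\chi\,\|f-f'\| .
\]

\paragraph{Bounding $Z(f,\cdot)$.}
By the same argument, the first two terms of $z_i$ contribute at most $CR\sqrt\chi$ to $\E\sup_\theta|Z(f,\theta)|$. We bound the third in two ways.

First, let $\Sigma=I+\frac1n\sum_iE(y_i)^*E(y_i)$ and $A_i=\Sigma^{-1/2}E(y_i)^*E(y_i)\Sigma^{-1/2}$. On $\Theta$ we have $\|E(y_i)\theta\|\le2$, so $\|\Sigma^{1/2}\theta\|^2\le5$. Since $0\preceq A_i\preceq R^2I$, we get $\sum A_i^2\preceq nR^2I$ and $\sum\|A_i\|_\HS^2\le nrR^4$. Lemma~\ref{lem:matrix} bounds the contribution by $CR\sqrt{\log(er(1+R))}$.

Second, Corollary~4 of \citet{maurer16} bounds the Rademacher average of $\ell_0$-Lipschitz functions of Hilbert-valued vectors by $\sqrt2\ell_0$ times the average with independent signs on all coordinates. The squared norm is $4$-Lipschitz on the ball of radius $2$, and $0\in\Theta$. This bounds the contribution by $C(\frac1n\sum_i\|E(y_i)\|_\HS^2)^{1/2}\le CR\sqrt r$.

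Altogether, $\E\sup_\theta|Z(f,\theta)|\le CR\sqrt\chi$.

\paragraph{Separable kernels.}
In case (b), replacing $kA$ by $k\|A\|I$ enlarges the class and preserves $\ell$. We may then write $\Psi(y)=I\otimes\phi(y)^*$, where $\phi$ is a rescaled feature map of $k$. Every operator above is the tensor product of $I$ with its analogue for the scalar kernel, and tensoring with $I$ preserves operator norms. For the scalar kernel, $r=1$. The terms that involve $x_i$ are vectors and need no trace. The estimates based on Lemma~\ref{lem:matrix} thus hold with $\chi=\log(e(1+R))$.

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:chain} to $z_i/C$, with $\beta=b$ and $\rho=(1+R)\sqrt\chi$. As $R\le(1+R)b\le2R$, we obtain $\E\sup|Z|\le C(G+R\sqrt\chi)$. The subtracted functions $x\mapsto\|x-a\|^2$, with $\|a\|\le1$, have Rademacher average at most $C/\sqrt n$. Symmetrization and McDiarmid's inequality complete the proof. \qed

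\subsection{Proof of Theorem~\ref{thm:encoder}}\label{app:encoder}

For a distribution $P'$, let $J_{P'}(f)=\min_{\theta\in\Theta}P'\|x-\Psi(f(x))\theta\|^2$. The minimum is attained by weak compactness. For a fixed pooled sample, choose a minimizer $\theta_f$ for $\bar P$, and set $h_f=\Psi(f(\cdot))\theta_f\in L_2(\bar P;\X_0)$. Write
\[
G_n=1+G+\sqrt G\,(p\log(en))^{1/4}.
\]

\subsubsection{Gaussian Width of the Optimal Reconstructions}

\begin{lemma}\label{lem:width}
If $\F'\subset\F$ has at most $2^n$ elements, then $\mathsf w(\{h_f:f\in\F'\})\le CG_n$.
\end{lemma}

\begin{proof}
Let $\gamma$ be standard Gaussian on the span of these $h_f$. Let $f\in\F'$ be the random maximizer of $\langle\gamma,h_f\rangle$, and write $\theta=\theta_f$ and $h=h_f$. An \emph{observation} is a random variable $O$ that is independent of $\gamma$ given $f$. For a random vector $Y$, let $\var_O(Y)=\E\|Y-\E[Y|O]\|^2$. This number decreases when $O$ is enlarged.

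We denote mutual information by $\mathsf I$ and use the Gaussian channel bound. If the coordinates of $Y$ have variances at most $c_j^2$, and $\xi$ is an independent standard Gaussian vector, then $\mathsf I(Y;Y+\tau\xi)\le\frac12\sum_j\log(1+c_j^2/\tau^2)$.

\emph{Step 1: optimality.} Fix $O$. Let $\bar f=\E[f|O]$, $\bar\theta=\E[\theta|O]\in\Theta$, $h^0=\Psi(\bar f)\bar\theta$, $a(x)=x-h^0(x)$ and $\Delta=\Psi(f)(\theta-\bar\theta)$. Then $\|a(x)\|\le2$ and $\|h-h^0-\Delta\|\le\|f-\bar f\|$. Optimality of $\theta$ against $\bar\theta$ gives, in $L_2(\bar P)$,
\[
0\le\langle x-h,\Delta\rangle=\langle a,\Delta\rangle-\langle h-h^0,\Delta\rangle
\le\langle a,\Delta\rangle-\tfrac12\|h-h^0\|^2+\tfrac12\|f-\bar f\|^2 .
\]
Since $\E\langle a,\Psi(\bar f)(\theta-\bar\theta)\rangle=0$, we obtain
\begin{equation}\label{eq:opt}
\var_O(h)\le\var_O(f)+2\,\E\big\langle a,(\Psi(f)-\Psi(\bar f))(\theta-\bar\theta)\big\rangle .
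\end{equation}

\emph{Step 2: one pinning round.} Independently draw $x\sim\bar P$, standard Gaussian vectors $\xi_1,\xi_2,\dots$ in $\R^p$, and an integer $\iota\ge1$ with $\mathbb P(\iota=j)=2^{-j}$. Let $\varsigma^2=\E[\|f(x)-\bar f(x)\|^2\,|\,O,x]$ and
\[
y_0=\bar f(x),\qquad y_j=f(x)+2^{-j}\varsigma\,\xi_j/\sqrt p,\qquad O'=(O,x,\iota,y_{\iota-1},y_\iota).
\]
The channel bound and concavity of the logarithm give
\[
\mathsf I(f;O'|O)\le\sum_{j\ge1}2^{-j}p\log(1+4^j)\le Cp .
\]
Moreover, $\E\|y_j-y_{j-1}\|^2=5\cdot4^{-j}\var_O(f)$ for all $j\ge1$. Put $\rho_j^2=\E\|\E[\theta|O,x,y_{j-1},y_j]-\bar\theta\|^2$, so that $\sum_j2^{-j}\rho_j^2=\var_O(\theta)-\var_{O'}(\theta)$.

In \eqref{eq:opt}, expand $\Psi(f(x))-\Psi(\bar f(x))=\sum_{j\ge1}(\Psi(y_j)-\Psi(y_{j-1}))$, and condition the $j$th term on $(O,x,y_{j-1},y_j)$. Its expectation is at most $2\sqrt5\,2^{-j}\rho_j\var_O(f)^{1/2}$. By the Cauchy--Schwarz inequality,
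\begin{equation}\label{eq:pin}
\var_O(h)\le\var_O(f)+C\sqrt{\var_O(f)\big(\var_O(\theta)-\var_{O'}(\theta)\big)} .
\end{equation}

\emph{Step 3: a sequence of observations.} Let $c_j^2$ be the second moments of the coordinates of $f$ along the axes of the ellipsoid $\F\subset L_2(\bar P;\R^p)$. Its nonzero semi-axes $a_j$ satisfy $\sum a_j^2\le G^2$ and $\sum c_j^2/a_j^2\le1$, so $\sum c_j\le G$. If all $c_j$ vanish, $h$ is constant and there is nothing to prove.

Otherwise, let $\mathcal I(\tau)=\sum_j\log(1+c_j^2/\tau^2)$, and define $\tau_k$ by $\mathcal I(\tau_k)=2^k$. Let $Y_k$ be $f$ plus $\tau_k$ times an independent standard Gaussian vector. Then $\mathsf I(f;Y_k)\le2^k$. Coordinatewise linear estimation gives
\[
\var_{Y_k}(f)\le\sum_j\frac{c_j^2\tau_k^2}{c_j^2+\tau_k^2}\le e_k^2,\qquad\text{where }e_k=2^{k/2}\tau_k .
\]
Since $\sum_{k:\tau_k\ge\tau}2^k\le2\mathcal I(\tau)$, we also have
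\begin{equation}\label{eq:ek}
\sum_{k\ge0}2^{k/2}e_k=\sum_{k\ge0}2^k\tau_k\le2\int_0^\infty\mathcal I(\tau)\,d\tau=2\pi\sum_jc_j\le2\pi G .
\end{equation}

Start from the trivial observation. At stage $k=0,1,\dots$, append $Y_k$ and then perform $\lfloor2^k/p\rfloor$ pinning rounds. Call the result $O_k$. By the chain rule for information, $\mathsf I(f;O_k)\le C2^k$. Let $D_k$ be the decrease of $\var(\theta)$ during stage $k$, so that $\sum_kD_k\le1$. If $2^k\ge p$, some round of that stage decreases it by at most $2pD_k/2^k$. Applying \eqref{eq:pin} at this round gives the first case below, and $\var(\theta)\le1$ gives the second:
\begin{equation}\label{eq:vk}
\var_{O_k}(h)\le
\begin{cases}
e_k^2+Ce_k\sqrt{pD_k/2^k}&\text{if }2^k\ge p,\\
e_k^2+Ce_k&\text{if }2^k<p .
\end{cases}
\end{equation}

\emph{Step 4: chaining.} Let $\zeta$ be a function of an observation $O$. The Donsker--Varadhan inequality, applied to $\langle\gamma,\zeta/\|\zeta\|\rangle^2/4$, and then the Cauchy--Schwarz inequality give
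\[
\E\langle\gamma,\zeta\rangle\le2\sqrt{(1+\mathsf I(\gamma;O))\,\E\|\zeta\|^2}.
\]
Let $m=\lceil\log_2n\rceil$ and $h_k=\E[h|O_k]$, and write $h=h_0+\sum_{k<m}(h_{k+1}-h_k)+(h-h_m)$. We have $\mathsf I(\gamma;O_k)\le\mathsf I(f;O_k)\le C2^k$. For the last term, we use $\mathsf I(\gamma;(f,O_m))=\mathsf I(\gamma;f)\le n\le2^m$. Together with \eqref{eq:vk}, this yields
\begin{align*}
\E\langle\gamma,h\rangle&\le C+C\sum_{k\le m}2^{k/2}\var_{O_k}(h)^{1/2}\\
&\le C(1+G)+C\sum_{2^k<p}2^{k/4}(2^{k/2}e_k)^{1/2}+Cp^{1/4}\sum_{k\le m}(2^{k/2}e_k)^{1/2}D_k^{1/4}.
\end{align*}
By \eqref{eq:ek}, the first sum is at most $Cp^{1/4}\sqrt G$. By H\"older's inequality with exponents $(2,4,4)$, the second is at most $C\sqrt G(m+1)^{1/4}$.
\end{proof}

\subsubsection{Final Argument}

For a function $h$ with values in the unit ball of $\X_0$, define
\begin{align*}
\psi_{f,h,\theta}(x)&=\|x-\Psi(f(x))\theta\|^2-\|h(x)-\Psi(f(x))\theta\|^2\\
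&=\|x\|^2-\|h(x)\|^2-2\langle x-h(x),\Psi(f(x))\theta\rangle .
\end{align*}
This minorant of the loss is affine in $\theta$. Let $h$ be the optimal reconstruction for $f$ under $P'$. It is the projection of the identity onto a convex set, so $P'\psi_{f,h,\theta}\ge J_{P'}(f)$ on $\Theta$. At the optimal $\theta$, the minorant equals the loss. Hence, for every distribution $P''$,
\begin{equation}\label{eq:profile}
|J_{P''}(f)-J_{P'}(f)|\le\sup_{\theta\in\Theta}|(P''-P')\psi_{f,h,\theta}| .
\end{equation}
Splitting $\Psi=\Psi(0)+E$ shows that, for fixed $a_i\in\X_0$ and $y_i\in\mathbb B$,
\begin{equation}\label{eq:linear}
\E\sup_{\theta\in\Theta}\Big|\sum_i\sigma_i\langle a_i,\Psi(y_i)\theta\rangle\Big|\le(1+R)\Big(\sum_i\|a_i\|^2\Big)^{1/2}.
\end{equation}

Let $P_n$ and $P_n'$ be the empirical measures of $S$ and of the ghost sample, and let $\Gamma=\sup_f(J_P(f)-J_{P_n}(f))$. For fixed $f$, \eqref{eq:profile} with $P'=P$, symmetrization and \eqref{eq:linear} give $J_P(f)\le\E J_{P_n'}(f)+C(1+R)/\sqrt n$. Therefore
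\[
\E\Gamma\le\E\sup_f\big(J_{P_n'}(f)-J_{P_n}(f)\big)+C(1+R)/\sqrt n .
\]
Apply \eqref{eq:profile} with $P'=\bar P$ to both halves. As $h_f$ is invariant under swaps, the expectation on the right is at most $n^{-1/2}\E\sup_{f,\theta}|Z((f,h_f),\theta)|$. Here $Z$ is defined as in Lemma~\ref{lem:chain} from
\[
z_i((f,h),\theta)=\psi_{f,h,\theta}(x_i')-\psi_{f,h,\theta}(x_i).
\]

Fix the pooled sample. Choosing a near-maximizer for each $\sigma$, we may restrict $f$ to a set $\F'$ of at most $2^n$ elements. By Lemma~\ref{lem:width}, the set $T=\{(f,h_f):f\in\F'\}$ has Gaussian width at most $CG_n$. Pointwise in $x$,
\[
\psi_{f,h,\theta}-\psi_{f',h',\theta}=\|h'\|^2-\|h\|^2+2\langle h-h',\Psi(f)\theta\rangle
-2\big\langle(\Psi(f)-\Psi(f'))^*(x-h'),\theta\big\rangle .
\]
This is at most $4\|h(x)-h'(x)\|+4\|f(x)-f'(x)\|$ in absolute value. The term $\|h'\|^2-\|h\|^2$ does not depend on $\theta$, and the next one is covered by \eqref{eq:linear}. The last one pairs $\theta$ with a vector of norm at most $2\|f(x)-f'(x)\|$. So $z_i/C$ satisfies the hypotheses of Lemma~\ref{lem:chain} with $\beta=1$ and $\rho=1+R$. Since $R\le G$, we get $\E\Gamma\le CG_n/\sqrt n$.

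Changing one observation changes $\Gamma$ by at most $4/n$. Also, $J_P(\hat f_n)\le\hat\epsilon_n(h^*)+\Gamma$ for every $h^*$ in the class. McDiarmid's and Hoeffding's inequalities prove the first claim.

For the second, fix $\hat f_n$ and parametrize decoders by $(a,\theta)=(\Psi(0)\theta,\theta)$. These pairs form a closed convex set of radius at most $\sqrt2$. On it, the loss $\|x-a-E(\hat f_n(x))\theta\|^2$ is convex, lies in $[0,4]$, and has gradient of norm at most $4(1+R)$. Projected online gradient descent on the new sample thus has regret at most $C(1+R)\sqrt n$ \citep{zinkevich}. By online-to-batch conversion \citep{cesa}, with probability at least $1-\delta$, its average iterate has risk at most $J_P(\hat f_n)+C(1+R+\sqrt{\log(2/\delta)})/\sqrt n$. A union bound concludes. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work in normalized units, and specify the kernels through their feature operators. The vectors $e_0,e_i,e_{ij},e_A$ below are orthonormal in $\X_0$. Encoders vanish outside the listed inputs.

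\subsubsection{Minimax Lower Bound}

Let $p'=\max(1,\lfloor p/24\rfloor)\ge p/48$. We first find orthogonal matrices $O_1,\dots,O_{p'}$ and unit vectors $u_\omega\in\R^p$, indexed by $\omega\in\{\pm1\}^{p'}$, such that the points $O_iu_\omega$ are pairwise at distance at least $1$. If $p<24$, take $O_1=I$ and two opposite vectors. Otherwise draw them all independently and uniformly. Any two of the points are then independent and uniform on the sphere. By the spherical cap bound, their inner product exceeds $1/2$ with probability at most $e^{-p/8}$. There are at most $16^{p'}<e^{p/8}$ pairs, so a valid choice exists.

Set $m=\lceil R\sqrt{8n/p'}\rceil$ and $\rho=R/\sqrt m$. The condition on $n$ gives $\rho\le1/2$ and $\rho^2\ge cR\sqrt{p/n}$. The assignment $\varphi(\rho O_iu_\omega)=\rho\omega_i/2$ is $1$-Lipschitz. Extend it to a $1$-Lipschitz function $\varphi:\R^p\to[-1,1]$, and let $\Psi(y)\theta=\theta\varphi(y)e_0$ for $\theta\in\R$. For $w=(w_1,\dots,w_m)$ in the unit ball of $(\R^p)^m$, let
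\[
f_w\big((\pm e_0+e_{ij})/2\big)=R\,O_iw_j,\qquad i\le p',\ j\le m .
\]
In the original units, these kernels have $\kappa^2=K$, $B=M$ and $L=\ell$.

For $\omega\in\{\pm1\}^{p'\times m}$, let $P_\omega$ be the law of $(Ye_0+e_{ij})/2$, where $(i,j)$ is uniform and $Y\in\{\pm1\}$ has conditional mean $\rho\omega_{ij}$. Every autoencoder in the class outputs $h_{ij}e_0$, for numbers $h_{ij}$ that do not depend on $Y$. The best values are $\rho\omega_{ij}/2$, and they are attained by $\theta=1$ and $w_j=u_{\omega_{\cdot j}}/\sqrt m$. The excess risk is therefore the average of $(h_{ij}-\rho\omega_{ij}/2)^2$.

If $\omega$ and $\omega'$ differ in one entry, then
\[
\mathrm{KL}\big(P_\omega^{\otimes n}\,\|\,P_{\omega'}^{\otimes n}\big)
=\frac n{mp'}\,\rho\log\frac{1+\rho}{1-\rho}\le\frac{4n\rho^2}{mp'}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $\omega$, any estimator thus gets each sign wrong with probability at least $1/4$, as in Assouad's lemma. Its expected excess risk is at least $\rho^2/16\ge cR\sqrt{p/n}$. Multiplying by $M^2$ proves (i).

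\subsubsection{Failure of the Constrained KAE}

Let $\eta=(2n)^{-1/(p-1)}$. By a volume argument, the unit ball of $\R^{p-1}$ contains $\eta$-separated points $\zeta_1,\dots,\zeta_{2n}$. Put $z_i=(1,\zeta_i)/\sqrt2$. Let $P$ be uniform on the points $x^{(i)}=(e_0+e_i)/2$, and let $f_u(x^{(i)})=uz_i$ for $|u|\le1$.

Let $A$ range over the $N=\binom{2n}n$ subsets of $\{1,\dots,2n\}$ of size $n$, and set $\varphi_A(uz_i)=\frac\eta4u\mathbf 1\{i\in A\}$. We have $|u-u'|\le\sqrt2\|uz_i-u'z_j\|$ and, for $i\ne j$,
\[
\eta|u|\le\|u\zeta_i-u'\zeta_j\|+|u-u'|\le2\|uz_i-u'z_j\| .
\]
So $\varphi_A$ is $\frac12$-Lipschitz, and it extends to $\R^p$ with the same constant. Let $\alpha=\eta^2/(64\sqrt N)$, and let $y_1$ be the first coordinate of $y$. For $\|y\|\le1$, define
\[
\Psi(y)\theta=\sum_A\theta_A\varphi_A(y)e_A+\sqrt2\,\alpha y_1\Big(\sum_A\theta_A\Big)e_0,\qquad\theta\in\R^N .
\]
Extend $\Psi$ by composing it with the projection onto the unit ball. Then $\Psi$ is $1$-Lipschitz in operator norm, $\Psi(0)=0$, and $\|\Psi(y)\|\le1$ everywhere. All the required constants equal $1$.

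The autoencoder depends only on $v=u\theta$, which ranges over the unit ball of $\R^N$. Put $a=\alpha\sum_Av_A$, so that $|a|\le\eta^2/64$. The loss at $x^{(i)}$ is
\[
\frac12-a+a^2+\frac{\eta^2}{16}\sum_{A\ni i}v_A^2 .
\]
Some set $A_0$ contains no sampled index. The derivative of the empirical risk with respect to $v_{A_0}$ is $\alpha(2a-1)\ne0$, so every minimizer has $\|v\|=1$. Each $A$ has probability $1/2$, so the risk of such a minimizer is
\[
\frac12-a+a^2+\frac{\eta^2}{32}\ge\frac12+\frac{\eta^2}{64}.
\]
The choice $v=0$ shows that $\epsilon^*\le1/2$, which proves (ii). \qed

\end{document}
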